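# Strong convergence of the double inertial Tseng method on a prescribed set of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial Tseng method converges weakly for variational inequalities with a pseudomonotone, Lipschitz continuous and sequentially weakly continuous operator. We ask for which constant values of its step-size, two inertial factors and relaxation factor it converges in norm on a given problem. We show that almost any answer is possible in a separable infinite-dimensional Hilbert space. Identify the parameter vectors that reduce to the same non-inertial iteration, and let $A$ be any $F_\sigma$ set of admissible vectors. We construct a problem of the above class, posed on the unit ball and having a unique solution, for which the method converges strongly from all starting points exactly when its parameter vector lies outside $A$. Thus, in this class, strong convergence from all starting points never transfers between two different methods of the family. For example, with the other parameters fixed, it can hold precisely for the irrational values of one inertial factor.

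**KEYWORDS** double inertial method, pseudomonotone operator, strong convergence, Tseng's extragradient method, variational inequality

**MSC CLASSIFICATION** 47J25, 47J20, 47H05, 65K15

## 1 | INTRODUCTION

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, with metric projection $P_{\mathcal D}$. The variational inequality problem for $\mathcal P:\mathcal E\to\mathcal E$ reads

$$\text{find } u^*\in\mathcal D \text{ with } \langle \mathcal P(u^*),v-u^*\rangle\ge0\quad\forall v\in\mathcal D. \tag{VIP}$$

We use the hypotheses of Pakkaranang [1]:

- **(c1)** The solution set $\Omega$ is nonempty.
- **(c2)** $\mathcal P$ is pseudomonotone on $\mathcal D$: for $u,v\in\mathcal D$, $\langle\mathcal P(u),v-u\rangle\ge0$ implies $\langle\mathcal P(v),u-v\rangle\le0$.
- **(c3)** $\mathcal P$ is $L$-Lipschitz continuous. We require this on all of $\mathcal E$.
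- **(c4)** $\mathcal P$ is sequentially weakly continuous.

The extragradient method of Korpelevich [2] needs two projections per step. Tseng's variant [3] needs one:

$$v_k=P_{\mathcal D}(u_k-\gamma\mathcal P(u_k)),\qquad u_{k+1}=v_k+\gamma[\mathcal P(u_k)-\mathcal P(v_k)].$$

Their weak convergence for pseudomonotone problems was proved by Vuong [4] and by Boţ, Csetnek and Vuong [5]. Building on Polyak's inertia [6], Yao, Iyiola and Shehu [7] used two extrapolations in the subgradient extragradient method. The corresponding version of Tseng's method is studied in [1]. It has a step-size $\gamma$, inertial factors $\alpha,\beta$ and a relaxation factor $\zeta$. Its convergence theorem is again a weak one. Convergence in norm is usually obtained by strengthening the hypotheses or by adding a step to the algorithm [8, 9].

Two lines of work concern norm convergence of unmodified iterations. The first gives examples in which it fails: see Genel and Lindenstrauss [10], Güler [11], Hundal [12], and Bauschke, Matoušková and Reich [13]. The second shows that it does not depend on the parameters. For a convex function, the proximal point algorithm with nonsummable steps converges strongly from all starting points if and only if the gradient flow does [11]. For maximal monotone operators, the same holds for steps in $\ell^2\setminus\ell^1$. This line goes back to Passty [14]; see Alvarez and Peypouquet [15, Example 5 and Proposition 9]. It suggests the following question:

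*"For a fixed problem satisfying (c1)–(c4), can the choice of $(\gamma,\alpha,\beta,\zeta)$ decide whether the double inertial method converges in norm, and what can the set of successful choices look like?"*

There is one evident restriction. On a certain hypersurface of parameters the two extrapolations cancel, and several parameter vectors give the same relaxed Tseng iteration. Theorem 3.7 shows that, among $F_\sigma$ sets, there is no other restriction. Every $F_\sigma$ set of admissible parameters that respects these coincidences is, for some problem, exactly the set on which norm convergence fails for at least one starting point. Open, closed and countable sets are all included.

The examples in [10–13] exhibit sequences that fail to converge in norm. Here we must also prove norm convergence for all remaining parameters and all starting points. To our knowledge, it was not known that two admissible constant parameter choices can differ in this respect, even for Tseng's original method.

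On the unit ball our operators have the form $\mathcal P(f)=\varphi(f)f'$, where $f$ is a band-limited function and $\varphi$ is a scalar weight. The method then acts as a difference scheme for the transport equation. We use two classical ideas. One is the role of square summability of the steps, familiar from Brézis and Lions [16]. The other is the description of a difference scheme by the logarithm of its amplification factor, as in the modified equations of Warming and Hyett [17]. We design $\varphi$ so that it recognizes the parameters from the distortion of a travelling profile.

Section 2 introduces the function space and the travelling profiles. Section 3 contains the construction and the main theorem. Section 4 gives examples, and Section 5 concludes.

## 2 | PRELIMINARIES

All separable infinite-dimensional real Hilbert spaces are isometrically isomorphic. We work in

$$\mathcal E=\{f\in L^2(\mathbb R;\mathbb R):\operatorname{supp}\hat f\subset[-1,1]\},\qquad \mathcal D=\{f\in\mathcal E:\|f\|\le1\}.$$

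The operator $Sf=f'$ is skew-adjoint and injective, $\|S\|\le1$, and $e^{-tS}f=f(\cdot-t)$. Also $\sup|f|\le\|f\|$. A weakly convergent sequence is therefore uniformly bounded, equi-Lipschitz and pointwise convergent, so it converges locally uniformly. Hence the norm

$$\chi(f)=\sup_{x\in\mathbb R}\frac{|f(x)|}{1+|x|}\le\|f\|$$

satisfies $\chi(f_k-f)\to0$ whenever $f_k\rightharpoonup f$.

Let $U=\{\xi\in\mathbb C:|\xi|<2\}$. If $m$ is holomorphic on $U$ with real Taylor coefficients, then $m(S)$ is the Fourier multiplier $m(i\omega)$. We write $[m]_l$ for the coefficient of $\xi^l$. Let $\mathcal M_\delta$ be the set of such functions with $m(0)=1$ and $\sup_U|m-1|\le\delta$. It is convex, and by Montel's theorem it is compact for locally uniform convergence. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 2.1** (Schauder–Tychonoff [18, Theorem 5.28]). *A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.*

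**Lemma 2.2.** *There is a sequentially weakly continuous, $6$-Lipschitz map $Q:\mathcal E\to\mathcal E$ such that $\|Q(f)\|\le3$ for all $f$, and $Q(f)=f$ for $\|f\|\le2$.*

*Proof.* Let $f_i$ be the coordinates of $f$ in an orthonormal basis. Put

$$N_i(f)=\Big(\sum_{l\le i}f_l^2\Big)^{1/2},\qquad Q(f)_i=\min\{1,(3-N_i(f))_+\}\,f_i.$$

The last two properties are immediate. Since $Q$ is bounded and each of its coordinates depends continuously on finitely many coordinates, it is sequentially weakly continuous. If $N_i(f)\le N_i(g)$, then

$$|Q(f)_i-Q(g)_i|\le|f_i-g_i|+\|f-g\|\,|f_i|\,\mathbf 1_{\{N_i(f)<3\}}.$$

The symmetric bound holds for the other indices. So the Lipschitz constant is at most $1+\sqrt{18}<6$. □

Put $\psi(x)=(\sin x)/x$, so that $\|\psi\|=\sqrt\pi$. A *packet* with amplitude $a\in[\frac18,\frac14]$, centre $t\ge1$ and multiplier $m\in\mathcal M_{1/2}$ is the function $a\,e^{-tS}m(S)\psi$.

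**Lemma 2.3.** *A packet $f$ with centre $t$ satisfies*

$$\|f\|<1,\qquad f(t)\ge\frac1{16},\qquad |f(x)|\le\frac1{1+|x-t|},\qquad \frac1{16(1+t)}\le\chi(f)\le\frac1{1+t}.$$

*Proof.* We have $\|f\|\le\frac38\sqrt\pi<1$ and

$$f(t+x)=\frac a2\int_{-1}^1m(i\omega)e^{i\omega x}\,d\omega.$$

On $[-i,i]$ we have $\operatorname{Re}m\ge\frac12$, $|m|\le\frac32$ and, by Cauchy's estimate, $|m'|\le\frac12$. Thus $f(t)\ge a/2$. Integration by parts gives $|f(t+x)|\le a\min\{\frac32,2/|x|\}\le1/(1+|x|)$. The bounds on $\chi$ follow. □

**Lemma 2.4.** *Let $f,\tilde f$ be packets with data $(a,t,m)$ and $(\tilde a,\tilde t,\tilde m)$. Suppose that*

$$\eta:=(1+2t)\chi(f-\tilde f)+1/t\le1/32.$$

*Then $|t-\tilde t|\le31$, and for every $N\ge3$,*

$$|a-\tilde a|+\max_{3\le l\le N}\big|[\log m]_l-[\log\tilde m]_l\big|\le C_N\,\eta^{1/(2N+3)}.$$

*Proof.* We have $|f-\tilde f|\le\eta$ on $[0,2t]$. Hence $\tilde f(t)\ge1/32$, and Lemma 2.3 gives $|t-\tilde t|\le31$.

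The function $F=am-\tilde ae^{(t-\tilde t)\xi}\tilde m$ is bounded on $U$ by an absolute constant, and $F(S)\psi=(f-\tilde f)(\cdot+t)$. The modulus of this last function is at most $\eta$ for $|x|\le1/\eta\le t$, and at most $C/|x|$ everywhere. By Plancherel's theorem, $\int_{-1}^1|F(i\omega)|^2d\omega\le C\eta$.

Apply Taylor's formula on $[-\varrho,\varrho]$, $\varrho\le1$, together with the equivalence of norms on polynomials of degree at most $l$. This gives

$$|[F]_l|\,\varrho^l\le C_l\big(\varrho^{-1/2}\eta^{1/2}+\varrho^{l+1}\big).$$

With $\varrho=\eta^{1/(2l+3)}$ we obtain $|[F]_l|\le C_N\eta^{1/(2N+3)}$ for $0\le l\le N$. Note that $[F]_0=a-\tilde a$.

The first $N$ coefficients of the logarithm of a series are Lipschitz functions of its coefficients of order at most $N$, as long as these are bounded and the constant term is at least $1/8$. The amplitudes and the exponential factor affect only the terms of order $0$ and $1$ of the logarithms. The assertion follows. □

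## 3 | MAIN RESULTS

We study Algorithm 1 of [1] with a constant step-size. We omit its stopping test, so that all sequences are infinite.

> **Algorithm 1** (double inertial Tseng method)
>
> **Input:** $u_{-1},u_0\in\mathcal E$ and $p=(\gamma,\alpha,\beta,\zeta)$. For $k=0,1,\dots$ compute
>
> $s_k=u_k+\alpha(u_k-u_{k-1}),\qquad w_k=u_k+\beta(u_k-u_{k-1}),$
>
> $v_k=P_{\mathcal D}(w_k-\gamma\mathcal P(w_k)),\qquad q_k=v_k+\gamma[\mathcal P(w_k)-\mathcal P(v_k)],$
>
> $u_{k+1}=(1-\zeta)s_k+\zeta q_k.$

The set $\Pi$ of *admissible* parameters consists of all $p\in(0,1/L)\times[0,1)\times[0,1]\times(0,1]$ with

$$\zeta(1+\beta)\le1,\qquad \zeta(1+2\alpha^2-\alpha)+\zeta^2[\beta(1+\beta)-\alpha(1+\alpha)]\le(1-\alpha)^2. \tag{3.1}$$

It contains the range of [1, Theorem 3.5], which is $\zeta\le\frac12$ and $\zeta[1+2\alpha^2-\alpha+\beta(1+\beta)]\le(1-\alpha)^2$. It also contains Tseng's method, $\alpha=\beta=0$, $\zeta=1$. Since $\Pi$ is $\sigma$-compact, its $F_\sigma$ subsets are the countable unions of compact subsets.

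Define

$$\theta=(1-\zeta)\alpha+\zeta\beta\in[0,1),\qquad \tau=\frac{\zeta}{1-\theta},\qquad \kappa=\frac\theta{1-\theta}-\beta.$$

Put $d_k=u_k-u_{k-1}$ and $g_k=w_k-q_k$. With the usual heavy-ball variable $y_k=u_k+\frac\theta{1-\theta}d_k$, the algorithm becomes

$$w_k=y_k-\kappa d_k,\qquad y_{k+1}=y_k-\tau g_k,\qquad d_{k+1}=\theta d_k-\zeta g_k. \tag{3.2}$$

Because $u_k=\theta u_{k-1}+(1-\theta)y_k$, the sequence $\{u_k\}$ converges strongly if and only if $\{y_k\}$ does.

If $\kappa=0$, then $y_k=w_k$ and $w_{k+1}=(1-\tau)w_k+\tau q_k$. This is the relaxed Tseng iteration, and it depends only on $(\gamma,\tau)$. We therefore write

$$p\sim\tilde p\quad\text{if}\quad p=\tilde p,\quad\text{or}\quad \kappa=\tilde\kappa=0\text{ and }(\gamma,\tau)=(\tilde\gamma,\tilde\tau).$$

A subset of $\Pi$ is *saturated* if it is a union of equivalence classes. For every problem, the set of parameters giving strong convergence from all starting points is saturated.

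Rescaling $\mathcal P$ and $\gamma$, we assume in the proofs that $L=1$.

**Lemma 3.1.** *Let $p\in\Pi$. Then $\tau\le1$. Suppose that sequences in a real Hilbert space satisfy (3.2). Suppose also that, for some $v_k$ and some $\mu\in[0,1)$, the vectors $z_k=w_k-v_k$ satisfy*

$$\langle g_k,v_k\rangle\ge0,\qquad\|g_k-z_k\|\le\mu\|z_k\|.$$

*Then $V_k=\|y_k\|^2+\frac{|\kappa|}{1-\theta}\|d_k\|^2$ satisfies*

$$V_{k+1}\le V_k-\tau(1-\mu^2)\|z_k\|^2-2\tau\langle g_k,v_k\rangle. \tag{3.3}$$

*In particular, $z_k,g_k,d_k\to0$, and $\|y_k\|$ and $\|v_k\|$ converge to the same limit.*

*Proof.* On expansion, $(1-\theta)^2(1-\tau-2\kappa\tau)$ equals the right side minus the left side of the second inequality in (3.1). Also

$$(1+\theta)(1-\tau)+2\kappa\zeta=1+\theta-\zeta-2\beta\zeta\ge1-\zeta(1+\beta)\ge0.$$

Therefore

$$1-\tau\ge2\kappa\tau,\qquad1-\tau\ge-\frac{2\kappa\zeta}{1+\theta}. \tag{3.4}$$

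One of the two right sides is nonnegative, so $\tau\le1$.

Since $y_k=v_k+z_k+\kappa d_k$ and $2\langle g_k,z_k\rangle\ge\|g_k\|^2+(1-\mu^2)\|z_k\|^2$, we have

$$\|y_{k+1}\|^2-\|y_k\|^2\le-2\tau\langle g_k,v_k\rangle-\tau(1-\mu^2)\|z_k\|^2-\tau\big[(1-\tau)\|g_k\|^2+2\kappa\langle g_k,d_k\rangle\big].$$

Put $\Delta=(\|d_{k+1}\|^2-\|d_k\|^2)/\zeta$. From (3.2),

$$2\tau\|g_k\|^2+2\langle g_k,d_k\rangle-\Delta=\frac{1+\theta}\tau\|d_k+\tau g_k\|^2,$$

$$\frac{2\zeta}{1+\theta}\|g_k\|^2-2\langle g_k,d_k\rangle-\Delta=\frac{\|(1+\theta)d_k-\zeta g_k\|^2}{\tau(1+\theta)}.$$

Use the first identity if $\kappa\ge0$ and the second if $\kappa<0$. By (3.4), the square bracket is at least $|\kappa|\Delta$. This proves (3.3). Hence $z_k\to0$, then $g_k\to0$, and then $d_k\to0$. The last assertion follows because $V_k$ converges. □

For $p\in\Pi$ let

$$R_p(\rho)=\frac{(1-\rho)(\rho-\theta)}{\zeta((1+\beta)\rho-\beta)}.$$

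We have $R_p(1)=0$ and $R_p'(1)=-1/\tau$. So there is a unique holomorphic germ $\Phi_p$ with

$$R_p\big(e^{\tau\gamma\Phi_p(\xi)}\big)=\gamma\xi(1-\gamma\xi),\qquad\Phi_p(0)=0. \tag{3.5}$$

It satisfies $\Phi_p'(0)=-1$, and its coefficients are continuous in $p$.

**Lemma 3.2.** *If $[\Phi_p]_l=[\Phi_{\tilde p}]_l$ for all $l\ge3$, then $p\sim\tilde p$.*

*Proof.* The difference $\Phi_p-\Phi_{\tilde p}$ is a multiple of $\xi^2$. The functions $e^{\tau\gamma\Phi_p}$ and $e^{\tilde\tau\tilde\gamma\Phi_{\tilde p}}$ are algebraic. Continue them along a ray from $0$ that avoids their finitely many zeros and singularities. By their Puiseux expansions at infinity, $\Phi_p$ and $\Phi_{\tilde p}$ are $O(\log|\xi|)$ along this ray. Hence $\Phi_p=\Phi_{\tilde p}$.

Let $X$ be the local inverse of this germ. Put $F(x)=R_p(e^{\tau\gamma x})$ and $\tilde F(x)=R_{\tilde p}(e^{\tilde\tau\tilde\gamma x})$. Near $0$,

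$$F=\gamma X-\gamma^2X^2,\qquad\tilde F=\tilde\gamma X-\tilde\gamma^2X^2.$$

As $x\to+\infty$, $F(x)$ is asymptotic to $-e^{\tau\gamma x}/(\zeta(1+\beta))$, and likewise for $\tilde F$.

Suppose that $\gamma\ne\tilde\gamma$. Then $\gamma\tilde\gamma(\tilde\gamma-\gamma)X=\tilde\gamma^2F-\gamma^2\tilde F$. So $X$ extends meromorphically to $\mathbb C$, and both identities persist. Thus $X^2$ is asymptotic to positive multiples of both $e^{\tau\gamma x}$ and $e^{\tilde\tau\tilde\gamma x}$, which gives $\tau\gamma=\tilde\tau\tilde\gamma$. Now $X$ is a rational function of $\rho=e^{\tau\gamma x}$ whose square grows like $\rho$. This is impossible.

So $\gamma=\tilde\gamma$ and $F=\tilde F$. Comparing growth gives $\tau=\tilde\tau$, and hence $R_p=R_{\tilde p}$. The function $R_p$ is a polynomial exactly when $\theta=\beta/(1+\beta)$, that is, when $\kappa=0$. In that case $p\sim\tilde p$. Otherwise its finite pole determines $\beta$, its zeros determine $\theta$, and $\zeta=\tau(1-\theta)$. Moreover $\zeta<1$, because $\zeta=1$ forces $\beta=\theta=\kappa=0$. So $\alpha$ is determined too. □

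We now define the operators. For $j\ge1$ put

$$\varepsilon_j=1/j!,\qquad T_j=\exp\exp(1/\varepsilon_j),\qquad I_j=[T_j,T_j+j].$$

Let $H(r)=\min\{1,(32r-1)_+\}$ and

$$B(f)=\sup_j\ \varepsilon_jH\big(\max_{I_j}f\big).$$

The functional $B$ is $32$-Lipschitz. It is sequentially weakly continuous, because each term is and $\varepsilon_j\to0$. By Lemma 2.3, a packet $f$ with centre $t$ satisfies

$$B(f)\le b(t):=\sum_j\varepsilon_j\mathbf 1_{\{\operatorname{dist}(t,I_j)\le31\}},\qquad B(f)=\varepsilon_j\ \text{ if }t\in I_j. \tag{3.6}$$

Fix $\sigma=1/200$. For a set $\Gamma\subset\mathcal E$ containing $0$, define

$$\varphi_\Gamma(f)=\min\Big\{1,\ B(f)+\chi(f)^2+\inf_{g\in\Gamma}\chi(f-g)\Big\},\qquad\mathcal P_\Gamma(f)=\sigma\varphi_\Gamma(f)\,SQ(f). \tag{3.7}$$

Note that $\mathcal P_\Gamma=\mathcal P_{\mathcal E}$ on $\Gamma$. Along a run of Algorithm 1 for $\mathcal P_\Gamma$, write

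$$\lambda_k=\gamma\sigma\varphi_\Gamma(w_k),\qquad\lambda_k'=\gamma\sigma\varphi_\Gamma(v_k).$$

**Lemma 3.3.** *The operator $\mathcal P_\Gamma$ satisfies (c1)–(c4) with $L=1$ and $\Omega=\{0\}$. For every $p\in\Pi$ and all starting points, the following hold.*

*(i) Whenever $\|w_k\|\le2$, the number $n_k=(\|w_k-\lambda_kSw_k\|-1)_+$ satisfies*

$$(1+n_k)v_k=(I-\lambda_kS)w_k,\qquad g_k=(\lambda_k'S+n_k)v_k, \tag{3.8}$$

$$|\lambda_k'-\lambda_k|\le0.35(\lambda_k+n_k). \tag{3.9}$$

*(ii) We have $\|w_k\|\le2$ for all large $k$, the $n_k$ are summable, and $u_k,y_k\rightharpoonup0$.*

*(iii) If $\sum\lambda_k^2=\infty$, then $u_k\to0$ strongly.*

*Proof.* The weight $\varphi_\Gamma$ is $35$-Lipschitz, sequentially weakly continuous, and positive away from $0$. By Lemma 2.2, (c4) holds and the Lipschitz constant of $\mathcal P_\Gamma$ is at most $111\sigma<1$. For $f,g\in\mathcal D$, the number $\langle\mathcal P_\Gamma(f),g-f\rangle$ has the sign of $\langle Sf,g\rangle=-\langle Sg,f\rangle$. This gives (c2). Since $S$ is injective, it also gives $\Omega=\{0\}$.

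(i) Formula (3.8) follows from the formula for the projection onto the ball. It gives $z_k=w_k-v_k=\lambda_kSw_k+n_kv_k$. Hence $|\lambda_k'-\lambda_k|\le35\sigma(2\lambda_k+n_k)$, which implies (3.9).

(ii) For all $k$, we have $\|g_k-z_k\|\le\gamma\|z_k\|$. Since $0\in\mathcal D$ and $\langle\mathcal P_\Gamma(v_k),v_k\rangle=0$, we also have

$$\langle g_k,v_k\rangle=\langle w_k-\gamma\mathcal P_\Gamma(w_k)-v_k,v_k\rangle\ge0.$$

So Lemma 3.1 applies, and $\|w_k\|\le2$ for all $k$ beyond some $K$. For these $k$ we have $\langle g_k,v_k\rangle=n_k$, so the $n_k$ are summable.

The two terms of $g_k$ in (3.8) are orthogonal. Hence $\mathcal P_\Gamma(v_k)\to0$. By (c4), every weak cluster point of $\{v_k\}$ is a zero of $\mathcal P_\Gamma$ in $\mathcal D$, and so equals $0$. Finally, $u_k-v_k\to0$ and $y_k-v_k\to0$.

(iii) Take Fourier transforms at a frequency $0<|\omega|\le1$. For $k\ge K$, (3.8) gives

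$$(1-i\lambda_k\omega)\hat z_k=(n_k+i\lambda_k\omega)\hat v_k,\qquad\hat g_k-\hat z_k=-i\lambda_k\omega\hat z_k+i(\lambda_k'-\lambda_k)\omega\hat v_k.$$

By (3.9),

$$|\hat g_k-\hat z_k|\le\big(\sigma+0.35\sqrt2(1+\sigma)\big)|\hat z_k|\le\tfrac23|\hat z_k|.$$

Also $\operatorname{Re}(\hat g_k\overline{\hat v_k})=n_k|\hat v_k|^2\ge0$. So Lemma 3.1 applies in $\mathbb C=\mathbb R^2$ for almost every $\omega$. It shows that $|\hat v_k|$ and $|\hat y_k|$ have a common limit and that

$$\sum\lambda_k^2\omega^2|\hat v_k|^2\le2\sum|\hat z_k|^2<\infty.$$

The limit is therefore $0$. Since $|\hat y_k|^2\le|\hat y_K|^2+C|\hat d_K|^2$, dominated convergence gives $\|y_k\|\to0$. □

It remains to understand square summable steps. Regard (3.2) and (3.8), for $k\ge K$, as a linear recursion with given nonnegative coefficients $\lambda_k,\lambda_k',n_k$. Then $g_k=G_k(S)w_k$, where

$$G_k(\xi)=\frac{(\lambda_k'\xi+n_k)(1-\lambda_k\xi)}{1+n_k}.$$

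Define functions of $\xi$ by

$$r_K=0,\qquad\rho_k=1-\tau G_k(1-\kappa r_k),\qquad r_{k+1}=\frac{\theta r_k-\zeta G_k(1-\kappa r_k)}{\rho_k}. \tag{3.10}$$

A solution with $d_K=0$ satisfies $d_k=r_k(S)y_k$ and $y_{k+1}=\rho_k(S)y_k$. Put $h_k=\tau\lambda_k'$ and $t_{k+1}=t_k+h_k$, with $t_K$ arbitrary.

In the next three lemmas, $p$ ranges over a compact set $\Pi_0\subset\Pi$, and constants may depend on $\Pi_0$. Fix $\vartheta$ with $\max_{\Pi_0}\theta<\vartheta<1$, and put

$$\bar\lambda_k=\max_{K\le i\le k}\vartheta^{k-i}(\lambda_i+n_i).$$

Summing geometric series gives, for $l\ge1$ and $K\le k\le k'\le\infty$,

$$\sum_{i=k}^{k'}\bar\lambda_i^l\le C\Big(\bar\lambda_k^l+\sum_{i=k+1}^{k'}(\lambda_i+n_i)^l\Big). \tag{3.11}$$

**Lemma 3.4.** *There is $\delta_0\in(0,1/9)$ with the following property. Suppose that*

$$\lambda_k'\le2\lambda_k+n_k\quad(k\ge K),\qquad\sum_{k\ge K}(\lambda_k^2+n_k)\le\delta_0. \tag{3.12}$$

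*Then $h_k\le1$, and on $U$,*

$$|r_k|\le C\bar\lambda_k,\qquad|\log\rho_k+h_k\xi|\le C(\bar\lambda_k^2+n_k). \tag{3.13}$$

*The products $m_k=\prod_{i\ge k}(e^{h_i\xi}\rho_i)^{-1}$ converge uniformly on $U$, and $m_k\to1$ uniformly. For every solution of the linear recursion, $Z=\lim e^{t_kS}y_k$ exists, and in norm*

$$y_k=e^{-t_kS}m_k(S)Z+O(\vartheta^k),\qquad d_k=r_k(S)y_k+O(\vartheta^k). \tag{3.14}$$

*The constants in (3.14) depend on the solution.*

*Proof.* The bound $h_k\le1$ follows from (3.12) and $\tau\le1$. On $U$ we have $|G_k|\le C(\lambda_k+n_k)$. Choose $\vartheta_1$ strictly between $\max_{\Pi_0}\theta$ and $\vartheta$. For small $\delta_0$, induction in (3.10) gives

$$|r_k|\le1,\qquad|\rho_k-1|\le\tfrac12,\qquad|r_{k+1}|\le\vartheta_1|r_k|+C|G_k|.$$

This proves the first bound in (3.13). The second follows from $G_k=\lambda_k'\xi+O(\bar\lambda_k^2+n_k)$. The assertions about $m_k$ now follow from (3.11).

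For an arbitrary solution put $e_k=d_k-r_k(S)y_k$. Substitution gives

$$y_{k+1}=\rho_k(S)y_k+\tau\kappa G_k(S)e_k,\qquad e_{k+1}=(\theta+\zeta\kappa G_k-\tau\kappa r_{k+1}G_k)(S)\,e_k.$$

For small $\delta_0$ this yields $e_k=O(\vartheta^k)$. The operators $e^{t_kS}$ are isometries, the operators $m_k(S)^{\pm1}$ are uniformly bounded, and $m_{k+1}=e^{h_k\xi}\rho_km_k$. Hence consecutive terms of the sequence $m_k(S)^{-1}e^{t_kS}y_k$ differ by $O(\vartheta^k)$. This proves (3.14). □

Consider coefficients satisfying (3.12), with $n_k=0$, $t_K\ge1$ and $t_k\to\infty$. For $a\in[\frac18,\frac14]$, the linear recursion has the solution

$$y_k=a\,e^{-t_kS}m_k(S)\psi,\qquad d_k=r_k(S)y_k.$$

We call it a *wave* with amplitude $a$ and constant $M$ if the following hold for all $k\ge K$:

- **(w1)** The functions $(1-\kappa r_k)m_k$ and $(1-\lambda_k\xi)(1-\kappa r_k)m_k$ belong to $\mathcal M_{1/2}$. Thus $w_k$ and $v_k$ are packets with these multipliers and with centre $t_k$.
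- **(w2)** $\lambda_k/2\le\lambda_k'\le2\lambda_k$, and $|\lambda_k-\gamma\sigma B(w_k)|+|\lambda_k'-\gamma\sigma B(v_k)|\le M/t_k$.

**Lemma 3.5.** *Let $0<\delta\le\frac12$ and $a\in[\frac18,\frac14]$. If $T$ is large enough, then for every $p\in\Pi_0$ there is a starting point $u_{-1}=u_0\in\mathcal D$ from which Algorithm 1 for $\mathcal P_{\mathcal E}$ generates a wave with $K=0$, $t_0=T$, amplitude $a$ and constant $1$. The multipliers in (w1) belong to $\mathcal M_\delta$. They tend to $1$ as $t_k\to\infty$, uniformly on $U$ and in $p\in\Pi_0$.*

*Proof.* For $m\in\mathcal M_{\delta/2}$, start the algorithm at $u_{-1}=u_0=ae^{-TS}m(S)\psi$, and put $t_0=T$. We show by induction that $n_k=0$ and that $w_k,v_k$ are packets with centre $t_k$ and multipliers in $\mathcal M_\delta$.

Assume this for all $i<k$. By (3.9), $\lambda_i/2\le\lambda_i'\le2\lambda_i$, so $\lambda_i\le Ch_i$. By (3.6) and Lemma 2.3, $\lambda_i\le b(t_i)+t_i^{-2}$. Since $h_i\le1$, we obtain for $t\ge1$

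$$\sum_{i<k,\ t_i\ge t}\lambda_i^2\le E(t):=C\Big(\frac1t+\sum_{j:\ T_j+j+31\ge t}j\varepsilon_j\Big), \tag{3.15}$$

and $E(t)\to0$ as $t\to\infty$.

Apply (3.11) and (3.13) to these coefficients, extended by zeros. The multiplier of $w_k$ is

$$m\,(1-\kappa r_k)\prod_{i<k}e^{h_i\xi}\rho_i,$$

and it differs from $m$ by at most $CE(T)^{1/2}$. For large $T$ it belongs to $\mathcal M_{3\delta/4}$. So $w_k$ is a packet, and $\lambda_k\le b(t_k)+t_k^{-2}$, which is uniformly small for large $T$. Then $(I-\lambda_kS)w_k$ is a packet with multiplier in $\mathcal M_\delta$. It lies in $\mathcal D$, so it equals $v_k$ and $n_k=0$. The induction is complete.

By Lemma 2.3, $h_k\ge c(1+t_k)^{-2}$. Hence $t_k\to\infty$, uniformly in $m$ and $p$. If $t_i<t_k/2$, then $k-i\ge t_k/2$. Therefore

$$\bar\lambda_k\le E(t_k/2)^{1/2}+\vartheta^{t_k/2},\qquad\sup_U|\log m_k|\le C\big(\bar\lambda_k^2+E(t_k)\big). \tag{3.16}$$

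Each partial product of $m_0$ depends continuously on $m$, and by (3.16) the partial products converge uniformly in $m$. So $m\mapsto m_0$ is continuous. Since $|\log m_0|\le CE(T)$, it maps $\mathcal M_{\delta/2}$ into itself for large $T$.

Lemma 2.1 provides $m$ with $m_0=m$. For this choice, $y_k=ae^{-t_kS}m_k(S)\psi$, and (w1) holds. Property (w2) follows from (3.9) and $|\varphi_{\mathcal E}-B|\le\chi^2$. The last assertion follows from (3.13) and (3.16). □

The next lemma shows that, long before a wave reaches $I_j$, its shape determines its parameters.

**Lemma 3.6.** *Fix $M$ and $l\ge3$. Consider a wave with $p\in\Pi_0$ and constant $M$, and an index $k$ with $\frac12\sqrt{T_j}\le t_k\le\frac23T_j$. Let $m$ be the multiplier of $w_k$ or of $v_k$. Then*

$$[\log m]_l=-j(\sigma\varepsilon_j)^{l-1}\big([\Phi_p]_l+o(1)\big)\qquad(j\to\infty),$$

*uniformly over all such waves and indices.*

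*Proof.* In this proof, define $\bar\lambda_i$ with $\vartheta<1$ so close to $1$ that $\vartheta^l>\max_{\Pi_0}\theta$. Since $n_i=0$, we have $G_i(0)=r_i(0)=0$. Comparing coefficients in (3.10) gives, for $1\le s\le l$,

$$\begin{aligned}[r_{i+1}]_s&=\theta[r_i]_s+X_s(\lambda_i,\lambda_i',[r_i]_1,\dots,[r_i]_{s-1}),\\ [\log\rho_i]_s&=Y_s(\lambda_i,\lambda_i',[r_i]_1,\dots,[r_i]_{s-1}).\end{aligned} \tag{3.17}$$

Here $X_s,Y_s$ are polynomials whose coefficients are continuous in $p$. They are homogeneous of degree $s$ when $\lambda_i,\lambda_i'$ have weight $1$ and $[r_i]_{s'}$ has weight $s'$. Since $\bar\lambda_{i+1}\ge\vartheta\bar\lambda_i$, induction on $s$ gives

$$|[r_i]_s|+|[\log\rho_i]_s|\le C\bar\lambda_i^s. \tag{3.18}$$

For large $j$, the function $b$ vanishes on $[t_k/2,t_k]$. So (w2) gives $\bar\lambda_k\le2M/t_k+\vartheta^{t_k/2}\le C/t_k$. Moreover, $1/t_k$ is eventually smaller than any fixed power of $\varepsilon_j$. By (w1) and (3.18),

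$$[\log m]_l=-\sum_{i\ge k}[\log\rho_i]_l+O(t_k^{-l}). \tag{3.19}$$

Also $\bar\lambda_i\le C\varepsilon_j$ for all $i\ge k$. We split the sum using $J=\{i:t_i\in I_j\}$.

*Indices outside $J$.* We have $\lambda_i\le Ch_i$ and $\lambda_i\le b(t_i)+M/t_i$. Since $l\ge3$,

$$\sum_{i\ge k,\ i\notin J}\lambda_i^l\le C\Big(t_k^{2-l}+\varepsilon_j^{l-1}+\sum_{j'>j}j'\varepsilon_{j'}^{l-1}\Big)\le C\varepsilon_j^{l-1}.$$

Apply (3.11) to the indices before $J$ and to those after $J$, and use (3.18). These indices contribute $O(\varepsilon_j^{l-1})=o(j\varepsilon_j^{l-1})$ to (3.19).

*Indices in $J$.* By (3.6) and (w2), both $\lambda_i$ and $\lambda_i'$ equal $\sigma\varepsilon_j(\gamma+o(1))$. Thus

$$|J|=(1+o(1))\frac j{\tau\gamma\sigma\varepsilon_j}.$$

By homogeneity, the bounded numbers $[r_i]_s/(\sigma\varepsilon_j)^s$ obey (3.17) with inputs $\gamma+o(1)$ in place of $\lambda_i,\lambda_i'$. Since $\theta\le\vartheta<1$, induction on $s$ shows that, after the first $s\lceil|J|^{1/2}\rceil$ indices of $J$, they are within $o(1)$ of the stationary values for the inputs $\lambda=\lambda'=\gamma$.

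A stationary solution of (3.10) satisfies

$$r=-\frac{(1-\theta)(1-\rho)}{\rho-\theta},\qquad1-\kappa r=\frac{(1-\theta)((1+\beta)\rho-\beta)}{\rho-\theta}.$$

Hence $R_p(\rho)=G=\gamma\xi(1-\gamma\xi)$, and (3.5) gives $\log\rho=\tau\gamma\Phi_p$. Consequently

$$[\log\rho_i]_l=(\sigma\varepsilon_j)^l\big(\tau\gamma[\Phi_p]_l+o(1)\big)$$

for all but $o(|J|)$ indices in $J$. Each remaining term is $O(\varepsilon_j^l)$. Summing over $J$ and using (3.19) proves the lemma. □

**Theorem 3.7.** *Let $\mathcal E$ be a separable infinite-dimensional real Hilbert space with closed unit ball $\mathcal D$. Let $L>0$, and let $A$ be a saturated $F_\sigma$ subset of $\Pi$. There is an operator $\mathcal P$ satisfying (c1)–(c4), with $\Omega=\{0\}$, for which Algorithm 1 has the following properties.*

*(i) For every $p\in\Pi$ and all $u_{-1},u_0\in\mathcal E$, we have $u_k\rightharpoonup0$.*

*(ii) For every $p\in A$ there is a starting point $u_{-1}=u_0\in\mathcal D$ with $\lim\|u_k\|>1/5$.*

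*(iii) For every $p\in\Pi\setminus A$ and all $u_{-1},u_0\in\mathcal E$, we have $\|u_k\|\to0$.*

*Proof.* Write $A=\bigcup_{\nu\ge1}A_\nu$ with $A_\nu$ compact, and put $a_\nu=\frac18(1+\frac1\nu)$. For each nonempty $A_\nu$, apply Lemma 3.5 with $\Pi_0=A_\nu$, $a=a_\nu$, $\delta=1/(2\nu)$ and some $T\ge T_\nu$. Select one wave for each $p\in A_\nu$, and call these the waves of class $\nu$.

Let $\Gamma$ consist of $0$ and all the packets $w_k,v_k$ of all the selected waves. Set $\mathcal P=\mathcal P_\Gamma$. Lemma 3.3 gives (c1)–(c4), $\Omega=\{0\}$ and (i).

Since $\mathcal P_\Gamma=\mathcal P_{\mathcal E}$ on $\Gamma$, every selected wave is also a run of Algorithm 1 for $\mathcal P$. Along it, $\|u_k\|\to a_\nu\sqrt\pi>1/5$. This proves (ii).

The multipliers of class $\nu$ lie in $\mathcal M_{1/(2\nu)}$, and within each class they tend uniformly to $1$. Therefore

$$\text{the multipliers of the packets in }\Gamma\text{ tend uniformly to }1\text{ as their centres tend to }\infty. \tag{3.20}$$

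To prove (iii), let $p\notin A$, and suppose that some run does not converge strongly. By Lemma 3.3, $\sum\lambda_k^2<\infty$, and Lemma 3.4 applies with $\Pi_0=\{p\}$ from some index $K$ on. The limit

$$Z=\lim e^{t_kS}y_k=\lim e^{t_kS}w_k$$

is nonzero. Since $y_k\rightharpoonup0$, we must have $t_k\to\infty$. Since $h_k\le2\lambda_k+n_k$, we also have

$$\sum h_k\lambda_k<\infty. \tag{3.21}$$

We shall contradict (3.21).

**Step 1: the limiting profile.** Since $\sum h_k/t_k=\infty$, (3.21) gives $\liminf t_k\lambda_k=0$. By (3.7), along a subsequence there are $f_k\in\Gamma$ with $t_k\chi(w_k-f_k)\to0$. Hence $f_k(\cdot+t_k)\to Z$ pointwise.

Evaluate at a point where $Z\ne0$. Then $f_k\neq0$ eventually, and by Lemma 2.3 its centre stays within a bounded distance of $t_k$. Passing to a further subsequence and using (3.20), we find that $Z$ is a translate of $a\psi$ for some $a\in[\frac18,\frac14]$. After adding a constant to all the $t_k$, we may assume that $Z=a\psi$.

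**Step 2: reduction to a wave.** Since $\|Z\|<1$ and $\lambda_k\to0$, we have $n_k=0$ for large $k$. Apply Lemma 3.4 again with a larger $K$. Let $w_k^\circ,v_k^\circ$ be the points belonging to the solution

$$y_k^\circ=ae^{-t_kS}m_k(S)\psi,\qquad d_k^\circ=r_k(S)y_k^\circ$$

of the same linear recursion. By (3.14) and $t_k\le k+C$,

$$\|w_k-w_k^\circ\|+\|v_k-v_k^\circ\|\le Ce^{-ct_k}. \tag{3.22}$$

For large $K$, (3.11) and (3.13) give (w1). Since $0\in\Gamma$, we have $|\varphi_\Gamma-B|\le\chi^2+\chi$. Together with Lemma 2.3, (3.9), (3.22) and the Lipschitz continuity of $\varphi_\Gamma$, this gives (w2) for some $M$. So this solution is a wave with parameter $p$.

**Step 3: separation from $\Gamma$.** If $a=a_{\nu_0}$ for some $\nu_0$, note that $p$ is not equivalent to any point of $A_{\nu_0}$, because $A$ is saturated. By Lemma 3.2 and compactness, there are $N\ge3$ and $c>0$ with

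$$\max_{3\le l\le N}\big|[\Phi_p]_l-[\Phi_{\tilde p}]_l\big|\ge c\qquad\text{for all }\tilde p\in A_{\nu_0}. \tag{3.23}$$

If there is no such $\nu_0$, put $N=3$. Let $N'=N(2N+3)$.

We claim that for all large $j$, all $k$ with $\sqrt{T_j}\le t_k\le T_j/2$, and all $f\in\Gamma$,

$$\eta:=(1+2t_k)\chi(w_k^\circ-f)+1/t_k\ge c\,\varepsilon_j^{N'}. \tag{3.24}$$

We may assume that $\eta\le1/32$. Then $f\ne0$ by Lemma 2.3, so $f$ is a packet of some class $\nu$. By Lemma 2.4, its centre is within $31$ of $t_k$. That centre is at least $T_\nu$, so $\nu\le j$.

*Case I: $a_\nu\ne a$.* If $a=1/8$, then $|a-a_\nu|\ge1/(8j)$. Otherwise $a$ is not an accumulation point of $\{a_\nu\}$, and $|a-a_\nu|\ge c$. In both cases $|a-a_\nu|\ge c\varepsilon_j^N$, and Lemma 2.4 gives (3.24).

*Case II: $a_\nu=a$.* Then $\nu=\nu_0$. Apply Lemma 3.6 to $w_k^\circ$ with $\Pi_0=\{p\}$, and to $f$ with $\Pi_0=A_{\nu_0}$. By (3.23), for some $3\le l\le N$ the $l$-th coefficients of the logarithms of their multipliers differ by at least $cj\varepsilon_j^{l-1}\ge c\varepsilon_j^N$. Lemma 2.4 again gives (3.24).

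**Step 4: the contradiction.** For the indices in Step 3, $1/t_k=o(\varepsilon_j^{N'})$. So (3.22) and (3.24) give

$$\inf_{f\in\Gamma}\chi(w_k-f)\ge c\,\varepsilon_j^{N'}/t_k.$$

By (3.7), $\lambda_k\ge c\varepsilon_j^{N'}/t_k$. Consequently

$$\sum_{k:\ \sqrt{T_j}\le t_k\le T_j/2}h_k\lambda_k\ \ge\ c\,\varepsilon_j^{N'}\log T_j\ =\ c\,\varepsilon_j^{N'}e^{1/\varepsilon_j}\ \longrightarrow\ \infty.$$

This contradicts (3.21) and proves (iii). □

**Corollary 3.8.** *Let $\mathcal E$ and $L$ be as in Theorem 3.7, and let $p,\tilde p\in\Pi$. The following are equivalent.*

*(a) For every problem in $\mathcal E$ satisfying (c1)–(c4), strong convergence from all starting points with parameter $p$ implies the same property with parameter $\tilde p$.*

*(b) $p\sim\tilde p$.*

*Proof.* That (b) implies (a) was observed after (3.2). For the converse, apply Theorem 3.7 to the equivalence class of $\tilde p$, which is closed in $\Pi$. □

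**Note 1.** Algorithm 2 of [1] updates the step-size by

$$\gamma_{k+1}=\min\Big\{\gamma_k,\ \frac{\mu\|w_k-v_k\|}{\|\mathcal P(w_k)-\mathcal P(v_k)\|}\Big\},\qquad\mu\in(0,1).$$

If $\gamma_0\le\mu/L$, the step-size never changes. For such initial step-sizes, Theorem 3.7 therefore holds for that algorithm too, with $\gamma=\gamma_0$.

## 4 | ILLUSTRATIONS

Weak and strong convergence coincide in finite dimensions, so our illustrations are analytic rather than numerical. We call $p$ *successful* for a problem if Algorithm 1 converges strongly from all starting points. Each example is an application of Theorem 3.7.

**Example 4.1** (dependence on one inertial factor). Fix $\gamma\in(0,1/L)$, $\alpha=\frac14$ and $\zeta=\frac16$. Every $\beta\in[0,1]$ then satisfies the hypotheses of [1, Theorem 3.5]. Distinct values of $\beta$ give inequivalent parameters, because $\kappa=0$ implies $\tau=\zeta(1+\beta)$. Let $A$ be the union of the classes of those vectors with rational $\beta$. For the resulting problem, $(\gamma,\frac14,\beta,\frac16)$ is successful if and only if $\beta$ is irrational.

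**Example 4.2** (the second inertial factor can help or harm). The set $A=\{\alpha=\beta\}\cup\{\kappa=0\}$ is closed and saturated. It consists of the methods that use a single extrapolation or reduce to the relaxed Tseng iteration. There is a problem on which none of these is successful, while every other admissible method is. Using $\Pi\setminus A$ instead gives a problem with the opposite behaviour.

**Example 4.3** (a single successful method). Fix $p_0\in\Pi$ with $\kappa\ne0$, and take $A=\Pi\setminus\{p_0\}$. Then $p_0$ is the only successful parameter vector.

**Example 4.4** (Tseng's original method). Let $W$ be any $G_\delta$ subset of $(0,1/L)$, and take $A=\{p\in\Pi:\gamma\notin W\}$. For the resulting problem, Tseng's method converges strongly from all starting points exactly when $\gamma\in W$. So the independence of the step-size that holds for proximal minimization [11] has no analogue for Tseng's method under (c1)–(c4).

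## 5 | CONCLUSION

Under (c1)–(c4), the constant parameters of the double inertial Tseng method can decide between weak and strong convergence. In a separable infinite-dimensional Hilbert space, every saturated $F_\sigma$ set of admissible parameters occurs as the set on which strong convergence fails for some starting point. This happens even when the solution is unique, the feasible set is a ball, and the operator on that ball is a scalar weight times one fixed skew-adjoint operator.

The construction relies on the invariance of pseudomonotonicity under positive weights, and it makes no assertion about monotone operators. We have not treated step-sizes that actually vary, and we have not determined whether failure sets other than $F_\sigma$ sets occur.
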